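\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\oW}{\overline{W}}
\newcommand{\oV}{\overline{V}}
\newcommand{\tW}{\widetilde{W}}
\newcommand{\tV}{\widetilde{V}}
\newcommand{\op}{\overline{\phi}}
\newcommand{\tp}{\widetilde{\phi}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{Disentangled Features in ReLU Attention:\\ A Short Proof of the Elementary Stage and a Disproof of the Specialized Stage}
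\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gong, Li, Liu and Teng state that a one-layer ReLU attention model learns two types of features in two stages: first a linearly separable component and then, after the learning rate is annealed, a nonlinear one. This result cannot be proved at full strength, because its second stage is false. By the convexity of ReLU, every weight matrix has loss at least $(\log 2)/8$ on the nonlinear component, with high probability. We give short, self-contained proofs of the parts that are true. In the parameter regime of the original proofs, we establish both theorems on the first stage and show that the learned component is preserved after annealing, with sharper bounds on its loss. The argument uses a symmetry of the data to reduce training to a scalar recursion. It also corrects a remainder estimate and shows that the claimed reversal of the traces of the attention weights does not occur.
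\end{abstract}

\begin{IEEEkeywords}
ReLU attention, Optimization dynamics, Feature learning, Finite-time convergence, Counterexample.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{T}{ransformers} often acquire simple regularities before difficult ones. Gong et al.~\cite{gong} observe, for example, that a fine-tuned GPT-2 gives grammatical answers long before it gives correct answers. They model this with tokens that have two parts: \emph{elementary knowledge} $\cP$, which is linearly separable, and \emph{specialized knowledge} $\cQ$, which is not. One attention block $W$ reads $\cP$, and another block $V$ reads $\cQ$.

Their main result consists of four theorems. With a large learning rate, $V$ does not learn $\cQ$ (Theorem~1), while $W$ learns $\cP$ (Theorem~2). After annealing, $V$ learns $\cQ$ (Theorem~3), while $W$ retains $\cP$ (Theorem~4). The arguments follow the ReLU activation patterns through training and are long. This raises the following question.

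\begin{center}
\fbox{\parbox{0.85\linewidth}{\centering\textbf{The key question:}\\ Which parts of the two-stage picture hold in this model, and how simply can they be proved?}}
\end{center}

We show that \emph{Theorem~3 of \cite{gong} is false}, so the full two-stage result has no proof. We then prove or refute each of its eight assertions, as listed in Table~\ref{tab:summary}. The analysis of the dynamics rests on two observations. The distribution $\cP$ is symmetric, so averaging over the context makes the $W$ block linear. The three values of $\cQ$ nearly coincide, so the dominant part of the gradient of $V$ cancels as soon as $V$ starts to grow. No lemma of \cite{gong} is used.

\begin{table}[h]
\centering
\caption{The assertions of \cite{gong} and our results, under Assumption~\ref{ass}. The stages end at times $t_1$ and $T$.}
\label{tab:summary}
\renewcommand{\arraystretch}{1.35}
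\begin{tabular}{lllll}
\toprule
 & Quantity & Stated in \cite{gong} & Proved here & Status\\
\midrule
(a.1) & $\|\oV_{t_1}\|_F$ & $\lesssim 1/\mathrm{Poly}(d)$ & $\lesssim d^{-1/4}\log d$ & true\\
(a.2) & $K^2(V_{t_1})$ & $\gtrsim\log2-1/\mathrm{Poly}(d)-\sqrt{\log d/N}$ & $\log 2+O(d^{-7/4})$ & true\\
(b.1) & $\|\oW_{t_1}\|_F$ & $\gtrsim d\log d-d\log\log d-\sqrt d\log d$ & $\ge d\log d$ & true\\
(b.2) & $K^1(W_{t_1})$ & $\lesssim\mathcal E:=\frac1{\mathrm{Poly}(d)}+\frac{\log^2d}{\sqrt d}+(\frac{\log d}{N})^{1/4}$ & $\lesssim d^{-1/2}\log d$ & true\\
(c.1) & $\|\oV_T\|_F$ & $\gtrsim d^{9/8}\log d-1/\mathrm{Poly}(d)$ & $\lesssim d^{-1/4}\log d$ & \textbf{false}\\
(c.2) & $K^2(V_T)$ & $\lesssim\exp(-d^{9/8}\log d)$ & $\log 2+O(d^{-7/4})$ & \textbf{false}\\
(d.1) & coefficient $\mu'$ & $0\le\mu'\lesssim d\log^2d$ & $0\le\mu'\lesssim d\log d$ & true\\
 & remainder $\|E'\|_F$ & $\lesssim1/\mathrm{Poly}(d)$ & $\Theta(\vartheta/\sqrt{\log d})+O(d^{-c})$ & true only for small noise $\vartheta$\\
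(d.2) & $K^1(W_T)$ & $\lesssim\mathcal E^{\alpha/2}$ & $\lesssim d^{-1/2}\log d$ & true\\
\bottomrule
\end{tabular}
\end{table}

\textit{Organization of This Paper.}\quad
Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:setup} describes the model. Section~\ref{sec:main} states our results, numbered to match those of \cite{gong}. Section~\ref{sec:conclusion} concludes. The appendices locate the error in the original argument and contain all proofs.

\section{Related Work}\label{sec:related}

\textit{Optimization Analysis under In-Context Learning.}\quad
Zhang et al.~\cite{zhang} analyze the training of linear attention on regression prompts, Huang et al.~\cite{huang} treat softmax attention, and Shen et al.~\cite{shen} treat the classification of Gaussian mixtures. Boursier and Boyer~\cite{boursier} show that softmax attention on long Gaussian prompts is close to linear attention, in both output and gradient. Our reduction of the $W$ block is a ReLU counterpart of that idea. For the theorems of \cite{gong}, we know of no other proof and no earlier refutation.

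\textit{Learning Order and Annealing.}\quad
The two distributions, the annealed schedule and the signal-noise decomposition in \cite{gong} are adapted from Li et al.~\cite{li}, who prove a learning order for wide two-layer networks. Our negative results do not affect that theorem; Appendix~\ref{app:discussion} explains the difference.

\textit{Feature Learning.}\quad
Pairing $x$ with $-x$ to linearize a ReLU-type activation is a known device, used for instance by Lyu et al.~\cite{lyu}. Logarithmic growth of the margin under the logistic loss is familiar from Soudry et al.~\cite{soudry}. The suppression of one feature's gradient by another feature that already fits the labels is known as \emph{gradient starvation}~\cite{tachet,pezeshki}. Our bound on $V$ uses a quantitative instance of it.

\section{Problem Setup}\label{sec:setup}
The data, model and algorithm are those of \cite{gong}.

\textit{Notations.}\quad
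Write $a_+=\max\{a,0\}$, $\sigma(a)=1/(1+e^{-a})$ and $\ell(a)=\log(1+e^{-a})$. The average over training prompts $n\le N$ is $\hE$. For vectors and matrices, $O(\cdot)$ bounds the Euclidean and Frobenius norms. The constant $c>0$, which may change between occurrences, and the constants in $O,\Theta,\lesssim,\asymp$ depend only on those in Assumption~\ref{ass}. The dimension $d$ is sufficiently large, and \emph{w.h.p.}\ means with probability $1-O(1/d)$.

\subsection{Disentangled Feature Structure}
Fix a unit vector $w\in\R^d$ and orthogonal vectors $z,\zeta\in\R^d$ with $\|z\|=u$ and $\|\zeta\|=r$. A token has a label $y$, an elementary feature $x$ and a specialized feature $v$.
\begin{itemize}
\item \emph{Component $\cP$.} Draw $e\sim\mathcal N(0,I/d)$, and set $y=\operatorname{sign}(w^\top e)$ and $x=yw/\sqrt d+e$.
\item \emph{Component $\cQ$.} If $y=1$, set $v=z$. Otherwise draw $v$ uniformly from $\{z-\zeta,z+\zeta\}$.
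\end{itemize}
The training set has $N$ prompts of $L$ tokens $(x_j^n,v_j^n,y_j^n)$, with all tokens independent. Token $L$ is the query.

\subsection{One-Layer Transformer Architecture}
The attention weight is $\operatorname{diag}(W,V)$ with $W,V\in\R^{d\times d}$. The output on prompt $n$ is $f^n=\frac12h^n(W)+\frac12g^n(V)$, where
\[
h^n(W)=\frac1L\sum_{j<L}y_j^n\big((x_j^n)^\top Wx_L^n\big)_+,\qquad
g^n(V)=\frac1L\sum_{j<L}y_j^n\big((v_j^n)^\top Vv_L^n\big)_+ .
\]

\subsection{Training Procedure}
\textit{Loss Function:}\ The training loss is $\widehat L=\hE\,\ell(y_L^nf^n)$. Progress on the two components is measured by
\[
K^1(W)=\hE\,\ell\big(\tfrac12y_L^nh^n(W)\big),\qquad K^2(V)=\hE\,\ell\big(\tfrac12y_L^ng^n(V)\big).
\]
The surrogate losses $K_t^1(\oW_t)$ and $K_t^2(\oV_t)$ in \cite{gong} equal $K^1(W_t)$ and $K^2(V_t)$ by definition.

\textit{Optimization Algorithm:}\ With step size $\gamma_t$, weight decay $\lambda$ and $\beta_t=\gamma_t\lambda$, the update is
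\[
W_{t+1}=(1-\beta_t)W_t-\gamma_t\nabla_W\widehat L(W_t,V_t)-\gamma_t\xi^W_t,
\]
and likewise for $V$. The derivative of $a_+$ is taken to be $\one\{a\ge0\}$. The initial weights have independent $\mathcal N(0,\tau_0^2)$ entries, and the noise matrices have fresh independent $\mathcal N(0,\tau_\xi^2)$ entries.

\textit{Signal-noise Decomposition:}\ For a sequence $(a_t)$, define the discounted sum
\[
\cD_0[a]=0,\qquad \cD_{t+1}[a]=(1-\beta_t)\cD_t[a]+\gamma_ta_t .
\]
It is linear and monotone, and $\cD_t[1]\le1/\lambda$. The signal weight is $\oW_t=\cD_t[-\nabla_W\widehat L]$. The noise weight $\tW_t=W_t-\oW_t$ satisfies $\tW_0=W_0$ and $\tW_{t+1}=(1-\beta_t)\tW_t-\gamma_t\xi_t^W$. Define $\oV_t$ and $\tV_t$ in the same way.

\section{Optimization in the Two Stages}\label{sec:main}
The schedule has two parts.
\begin{itemize}
\item \textbf{Elementary Stage.} For $0\le t<t_1$, $\gamma_t=\eta_1\asymp d^{-1/2}$, where $t_1\asymp1/(\eta_1\lambda)$.
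\item \textbf{Specialized Stage.} For $t_1\le t<T=t_1+t_2$, $\gamma_t=\eta_2=\eta_1\lambda^2r^2$, where $t_2\asymp1/(\eta_2\lambda)$.
\end{itemize}

\begin{assumption}\label{ass}
We have $\tau_0\asymp d^{-1/2}$, $\lambda\asymp d^{-5/2}$ and $u\asymp1$. The quantities $L$, $N$ and $1/r$ are at most polynomial in $d$, with $L,N\ge d^{13/2}$ and $r\lesssim d^{-9/4}$. For some $\vartheta\in(0,1]$, which may depend on $d$,
\[
\tau_\xi^2=\vartheta^2\tau_0^2\,\frac{1-(1-\eta_1\lambda)^2}{\eta_1^2}.
\]
\end{assumption}

The statements in \cite{gong} leave the polynomials and the noise level unspecified, and their proofs restrict them. Assumption~\ref{ass} covers those choices, and our constants do not depend on $\vartheta$.
\begin{itemize}
\item[(a)] The proofs there take $r\asymp d^{-9/4}$.
\item[(b)] The proof of Theorem~1 there requires $L\gtrsim d^{6.75}$. It also absorbs $(\log d/N)^{1/4}$ into $\sqrt{\log d}\,d^2L^{-2/3}$, which requires $N\gtrsim d^{10}/\log d$.
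\item[(c)] The noise level fixed in the proof of Lemma~9 there is $\vartheta=1$.
\end{itemize}
The limiting size of $W$ is
\[
\mu^\star=\frac{2d}{1+\sqrt{2/\pi}}\,(\log d-4\log\log d),\qquad\text{where}\quad \frac{2}{1+\sqrt{2/\pi}}=1.11\ldots
\]

\subsection{Elementary Stage}

\begin{theorem}\label{thm1}
Under Assumption~\ref{ass}, w.h.p.\ the following hold for all $t\le t_1$.

\noindent\textbf{(a.1)} $\|\oV_t\|_F\lesssim d^{-1/4}\log d$.

\noindent\textbf{(a.2)} $|K^2(V_t)-\log2|\lesssim d^{-7/4}$.
\end{theorem}

\textit{Messages Behind Theorem~\ref{thm1}.}\quad
The signal in $V$ stays polynomially small, and the loss on $\cQ$ stays at the level of guessing. The case $t=t_1$ gives Theorem~1 of \cite{gong}.

\textit{Proof Sketch.}\quad
The gradient of $V$ is a multiple of $zz^\top$ up to an error of order $r$. Once the coefficient of $zz^\top$ in $\oV_t$ exceeds the accumulated error and noise, all attention scores have the same sign. The context labels then cancel, and the coefficient stops growing. See Proposition~\ref{prop:V}.

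\begin{theorem}\label{thm2}
Under Assumption~\ref{ass}, there is $t_0\lesssim t_1/\log d$ such that w.h.p.\ the following hold for all $t_0\le t\le t_1$.

\noindent\textbf{(b.1)} $\oW_t=\mu_tww^\top+O(1)$ with $\mu_t=\mu^\star+O(d)$. In particular, $\|\oW_t\|_F\ge d\log d$.

\noindent\textbf{(b.2)} $K^1(W_t)\lesssim d^{-1/2}\log d$.
\end{theorem}

\textit{Messages Behind Theorem~\ref{thm2}.}\quad
This implies Theorem~2 of \cite{gong}. It also determines the norm up to $O(d)$, saves a factor $\log d$ in the loss, and shows that a vanishing fraction of the stage suffices.

\textit{Proof Sketch.}\quad
By symmetry, $h^n$ is nearly a linear classifier of the query with weight $W^\top w$. Gaussian integration by parts shows that the part of this weight orthogonal to $w$ is damped. The part along $w$ follows a scalar recursion. See Proposition~\ref{prop:W}.

\subsection{Specialized Stage}

\begin{theorem}\label{thm3}
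The component $\cQ$ is not learned.

\noindent\textbf{(c.1$'$)} Under Assumption~\ref{ass}, w.h.p.\ both bounds of Theorem~\ref{thm1} hold for all $t\le T$.

\noindent\textbf{(c.2$'$)} There is an absolute constant $L_0$ such that, for every $L\ge L_0$ and every $d,z,\zeta,N$, with probability at least $1-e^{-N/800}$,
\[
\inf_{V\in\R^{d\times d}}K^2(V)\ge\frac{\log2}{8}.
\]
\end{theorem}

\textit{Messages Behind Theorem~\ref{thm3}.}\quad
Statement (c.1$'$) contradicts both parts of Theorem~3 of \cite{gong}. Statement (c.2$'$) does not use Assumption~\ref{ass}. It shows that no change of $r$, initialization, regularization or optimizer can make the loss on $\cQ$ tend to zero.

\textit{Proof Sketch.}\quad
The proof of Theorem~\ref{thm1} applies to both stages. For (c.2$'$), the positive feature $z$ is the midpoint of the two negative features, so its attention weight is at most the average of theirs. On a constant fraction of the prompts with a positive query, this forces $g^n(V)\le0$ for every $V$. The proof in Appendix~\ref{app:thm3} can be read on its own.

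\begin{theorem}\label{thm4}
Let $\alpha=(1-\eta_2\lambda)^{t_2}$. Under Assumption~\ref{ass}, w.h.p.\ the following hold.

\noindent\textbf{(d.1$'$)} $\oW_T=\alpha\oW_{t_1}+\mu'ww^\top+E'$, where $0\le\mu'\lesssim d\log d$, $w^\top E'w=0$, and
\[
\|E'\|_F=\Theta\big(\vartheta/\sqrt{\log d}\big)+O(d^{-c}).
\]
In particular, $\|\oW_T-\alpha\oW_{t_1}\|_F\lesssim d\log d$.

\noindent\textbf{(d.2)} Both conclusions of Theorem~\ref{thm2} hold for all $t_1\le t\le T$.
\end{theorem}

\textit{Messages Behind Theorem~\ref{thm4}.}\quad
Annealing preserves $\cP$. Since $d^{-1/2}\log d\le\mathcal E\le\mathcal E^{\alpha/2}$, statement (d.2) strengthens the original one. The original remainder bound $1/\mathrm{Poly}(d)$ holds when $\vartheta$ is polynomially small and fails for $\vartheta=1$. Another choice of $\mu'$ cannot help, because $E'$ is orthogonal to $ww^\top$.

\textit{Proof Sketch.}\quad
The equilibrium of the scalar recursion does not depend on the step size, which gives (d.2). At time $t_1$, the vector $W^\top w$ carries noise of size $\vartheta/\sqrt{\log d}$ orthogonal to $w$. The gradient removes this noise after annealing, and $E'$ records the removal. See Appendix~\ref{app:thm4}.

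\subsection{Extensions to the Spectrum of the Attention Weights}

\begin{corollary}\label{cor}
Under Assumption~\ref{ass}, w.h.p.\ $\Tr(W_t)=\mu^\star+O(d)$ and $|\Tr(V_t)|\lesssim d$ for all $t_0\le t\le T$. Hence $\Tr(W_t)>\Tr(V_t)$ at both $t=t_1$ and $t=T$.
\end{corollary}

\textit{Messages Behind Corollary~\ref{cor}.}\quad
This confirms part (a) of Corollary~1 of \cite{gong}. It refutes part (b), which asserts the opposite inequality at time $T$.

\section{Conclusion}\label{sec:conclusion}
The model of \cite{gong} has one learning stage. It acquires the elementary component early and keeps it, and this follows from symmetry and a scalar recursion. Its second block cannot represent the specialized component, so a two-stage theorem requires a different architecture or different data. Our results concern this model only and do not dispute the staged behavior reported for GPT-2.

\appendices

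\section{Table of Notations}\label{app:notation}
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{ll}
\toprule
\textbf{Notation} & \textbf{Description}\\
\midrule
$\Pi=I-ww^\top$ & Projection orthogonal to $w$\\
$q=yx$,\quad $s=\sqrt d\,w^\top q$ & Signed feature of a token and its rescaled margin\\
$q^n$, $s^n$ & The same quantities for the query of prompt $n$\\
$\kappa=(1+\sqrt{2/\pi})/(4\sqrt d)$ & Gain of the linearized attention; $0.44<\kappa\sqrt d<0.45$\\
$\epsilon=d^{-8/3}$ & Sampling accuracy; $\epsilon/\lambda\asymp d^{-1/6}$\\
$p_t^n=\sigma(-y_L^nf^n(W_t,V_t))$ & Gradient weight of prompt $n$\\
$P_t=\hE\,p_t^n$,\quad $S_t=\cD_t[P]$ & Its average and its discounted sum\\
$\mu_t=w^\top\oW_tw$,\quad $\nu_t=\kappa\mu_t/\sqrt d$ & Signal along $ww^\top$ and its rescaling\\
$\theta_t=W_t^\top w$ & Effective linear classifier\\
$\op_t=\Pi\oW_t^\top w$,\quad $\tp_t=\Pi\tW_t^\top w$ & Signal and noise parts of $\phi_t=\Pi\theta_t$\\
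$\psi(\nu)=e^{-\nu}/(1+\nu)$ & Order of the loss at signal level $\nu$\\
\bottomrule
\end{tabular}
\end{center}

\section{Discussions}\label{app:discussion}

\textit{Where the Original Argument Fails.}\quad
Definition~6 of \cite{gong} specifies a target $V^\star$ by prescribing the vectors $v_j^\top V^\star$ separately on four disjoint sets of tokens $\mathcal H_1,\dots,\mathcal H_4$. Each set is claimed to have about $rL/(2\pi u)$ elements. However, membership in these sets depends only on $v_j$, which takes three values, so at least one set is empty. The three possible vectors $v_j^\top V^\star$ also satisfy a linear relation. In \cite{li}, by contrast, the hidden units have separate weights, and a constant fraction of the examples contain only $\cQ$. Neither property holds in the attention model.

\textit{What Is Simplified.}\quad
The proofs in \cite{gong} compare activation patterns across weights and times, estimate a second difference of $g$, and run a convex comparison argument in each stage. Here the gradient formula (\ref{eq:lin}) holds regardless of the activation pattern, and Proposition~\ref{prop:V} only asks whether all scores share a sign. Both stages are covered by the same two inductions.

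\section{Proofs for Theorems and Corollary}
We use the notation of Appendix~\ref{app:notation}. An expectation $\E$ involving $q$, $s$ or $x$ is over a fresh token, with all weights held fixed. By construction, $s=1+|G|$ with $G\sim\mathcal N(0,1)$, and $\Pi q\sim\mathcal N(0,\Pi/d)$ is independent of $s$. Thus $\E q=4\kappa w$. We also use
\begin{equation}\label{eq:psi}
\ell(a)\asymp\sigma(-a)\asymp\sigma'(a)\asymp e^{-a}\quad(a\ge-1),\qquad
\E e^{-\nu s}\asymp\E[se^{-\nu s}]\asymp\psi(\nu)\quad(\nu\ge0).
\end{equation}
For the second part, both expectations are constant multiples of $e^{-\nu}\int_0^\infty(1+a)^ke^{-\nu a-a^2/2}\,da$ with $k\in\{0,1\}$. The upper bound follows from $(1+a)e^{-a^2/2}\lesssim e^{-a}$, and the lower bound from restricting to $a\le1/(1+\nu)$.

\subsection{Probability Concentration Inequalities}
Besides Hoeffding's inequality and the Gaussian tail bound, we use two standard results.
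\begin{itemize}
\item \emph{Chi-square tails} \cite[Lemma~1]{laurent}. If $X\sim\chi^2_k$ and $a>0$, then $\Pr(|X-k|\ge2\sqrt{ka}+2a)\le2e^{-a}$. In particular, $\Pr(\|q\|>2)$ and $\E(\|q\|-2)_+$ are at most $e^{-cd}$.
\item \emph{The Vapnik--Chervonenkis inequality} \cite[Theorem~12.5 and Chapter~13]{dgl}. Suppose a class of sets cuts out at most $\mathsf S$ subsets of any $m$ points. Given $m$ i.i.d.\ samples, all empirical frequencies in the class are within $\epsilon$ of their probabilities, except with probability $8\mathsf Se^{-m\epsilon^2/32}$. For half-spaces of $\R^d$, one may take $\mathsf S=(m+1)^{d+1}$.
\end{itemize}

\subsection{Lemmas and Propositions}

\begin{lemma}\label{lem}
W.h.p., the following hold for all $n\le N$, $j\le L$ and $t\le T$.
\begin{itemize}
\item[(i)] $\|x_j^n\|\le2$, $\ |\frac1L\sum_{i<L}y_i^n|\le d^{-3}$, and $W_tx_L^n\ne0$.
\item[(ii)] $\|\tW_t\|_F+\|\tV_t\|_F\lesssim\sqrt d$, $\ \|\tW_t^\top w\|\lesssim1$, and $|v^\top\tV_tv'|\lesssim\sqrt{\log d/d}$ for $v,v'\in\{z,z\pm\zeta\}$.
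\item[(iii)] $\frac1L\sum_{i<L}y_i^nx_i^n\one\{\theta^\top x_i^n\ge0\}=2\kappa w+O(\epsilon)$, uniformly in $\theta\neq0$.
\item[(iv)] $\hE[\sigma(-\theta^\top q^n)q^n]=\E[\sigma(-\theta^\top q)q]+O(\epsilon)$, uniformly in $\theta\in\R^d$.
\end{itemize}
\end{lemma}

\begin{proof}
The entries of $\tW_t$, and those of $\tV_t$, are i.i.d.\ centered Gaussians. Their variance is at most $\tau_0^2$, because $(1-\gamma\lambda)^2\tau_0^2+\gamma^2\tau_\xi^2\le\tau_0^2$ for $0<\gamma\le\eta_1$. Since $N,L,T$ are polynomial in $d$, the inequalities in (i) and (ii) follow from the tail bounds and a union bound. Given the data and the earlier iterates, $W_t$ has a density, so $W_tx_L^n\ne0$ almost surely.

For (iii) and (iv), take $m\in\{L-1,N\}$ independent tokens, and let $Z$ stand for either $x$ or $q$. We claim that, with probability $1-e^{-cd}$,
\begin{equation}\label{eq:vc}
\sup_{\theta\in\R^d,\,b\in\R}\Big\|\frac1m\sum_{i\le m}q_i\one\{\theta^\top Z_i\le b\}-\E\big[q\one\{\theta^\top Z\le b\}\big]\Big\|\le5\epsilon .
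\end{equation}
The events $\{a^\top q>k,\ \theta^\top Z\le b\}$ form a class with $\mathsf S\le(m+1)^{2d+2}$, and $m\epsilon^2\gtrsim d^{7/6}$. So, with the stated probability, all their frequencies are accurate to $\epsilon$, and all $\|q_i\|\le2$. For a unit vector $a$, write
\[
a^\top q=\int_0^\infty\big(\one\{a^\top q>k\}-\one\{-a^\top q>k\}\big)\,dk.
\]
The range $k\le2$ contributes an error of at most $4\epsilon$. The rest contributes at most $\E(\|q\|-2)_+\le\epsilon$. This proves (\ref{eq:vc}).

The pairs $(x,y)$ and $(-x,-y)$ have the same law, so $\E[q\one\{\theta^\top x\ge0\}]=\E[q\one\{\theta^\top x\le0\}]$. For $\theta\ne0$ these two vectors sum to $\E q$, so each equals $2\kappa w$. Applying (\ref{eq:vc}) with $Z=x$ to each context gives (iii). For (iv), apply (\ref{eq:vc}) with $Z=q$ to the queries, and integrate over $b$ using $\sigma(-a)=\int\one\{a\le b\}\sigma'(b)\,db$.
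\end{proof}

The next two propositions are deterministic consequences of Lemma~\ref{lem}.

\begin{proposition}[The specialized block]\label{prop:V}
On the event of Lemma~\ref{lem}, for all $t\le T$ and $n\le N$,
\[
\|\oV_t\|_F\lesssim r\max_{i\le t}S_i+\sqrt{\log d/d},\qquad \|V_t\|_F\lesssim\sqrt d,\qquad |g^n(V_t)|\lesssim d^{-7/4}.
\]
\end{proposition}

\begin{proof}
Since $v_j^n(v_L^n)^\top=zz^\top+O(r)$, we have
\[
-\nabla_V\widehat L(W_t,V_t)=J_tzz^\top+O(rP_t),\qquad
J_t=\hE\Big[\frac{p_t^ny_L^n}{2L}\sum_{j<L}y_j^n\one\{(v_j^n)^\top V_tv_L^n\ge0\}\Big].
\]
Hence $\oV_t=b_tzz^\top+R_t$ with $b_t=\cD_t[J]$ and $\|R_t\|_F\lesssim rS_t$. Fix $t$. Because $z\perp\zeta$, every attention score at a time $i\le t$ has the form
\[
v^\top V_iv'=u^4b_i+v^\top(R_i+\tV_i)v' .
\]
By Lemma~\ref{lem}(ii), the last term has absolute value at most $u^4B$ for some $B\lesssim r\max_{i\le t}S_i+\sqrt{\log d/d}$. There are two cases.
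\begin{itemize}
\item If $|b_i|\le B$, then $|b_{i+1}|\le B+\eta_1$, because $|J_i|\le1$.
\item If $|b_i|>B$, then all scores have the same sign. Lemma~\ref{lem}(i) gives $|J_i|\le d^{-3}$, so $|b_{i+1}|\le(1-\beta_i)|b_i|+\beta_id^{-3}/\lambda$.
\end{itemize}
By induction, $|b_t|\le\max\{B+\eta_1,\,d^{-3}/\lambda\}\lesssim B+d^{-1/2}$, which proves the first bound. The second follows because $rS_i\le r/\lambda\lesssim d^{1/4}$. Finally,
\[
g^n(V_t)=(z^\top V_tz)_+\,\frac1L\sum_{j<L}y_j^n+O(r\|V_t\|_F)=O\big((d^{-3}+r)\sqrt d\big)=O(d^{-7/4}).\qedhere
\]
\end{proof}

\begin{proposition}[The elementary block]\label{prop:W}
On the event of Lemma~\ref{lem}, for all $t\le T$,
\begin{equation}\label{eq:shape}
\oW_t=\mu_tww^\top+w\op_t^\top+O(d^{-1/6}),
\end{equation}
with $\|\op_t\|\lesssim1$ and $S_t\lesssim d^2\log d$. Moreover, there is a deterministic $t_0\lesssim t_1/\log d$ such that $\mu_t=\mu^\star+O(d)$ and $K^1(W_t)\lesssim d^{-1/2}\log d$ for $t_0\le t\le T$.
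\end{proposition}

\begin{proof}
\textbf{Linearization.}\quad
Apply Lemma~\ref{lem}(iii) with $\theta=W_tx_L^n$, and use $h^n(W)=\langle\nabla h^n(W),W\rangle$. This gives
\begin{equation}\label{eq:lin}
\tfrac12y_L^n\nabla h^n(W_t)=\kappa w(q^n)^\top+O(\epsilon),\qquad
\tfrac12y_L^nh^n(W_t)=\kappa\theta_t^\top q^n+O(\epsilon\|W_t\|_F).
\end{equation}
Therefore
\begin{equation}\label{eq:grad}
-\nabla_W\widehat L(W_t,V_t)=\kappa w\,\hE[p_t^nq^n]^\top+O(\epsilon P_t).
\end{equation}
Multiplying on the left by $\Pi$ gives $\|\Pi\oW_t\|_F\lesssim\epsilon/\lambda$, which is (\ref{eq:shape}). Next take the $ww^\top$ component of (\ref{eq:grad}). Since $s^n\ge1$, $\epsilon=o(1/d)$ and $\kappa^2/(\lambda d)\asymp\sqrt d$, we obtain
\begin{equation}\label{eq:nu}
\nu_{t+1}=(1-\beta_t)\nu_t+\beta_tA_t,\qquad A_t\asymp\sqrt d\;\hE[p_t^ns^n].
\end{equation}
In particular, $\nu_t=\lambda\cD_t[A]\gtrsim d^{-2}S_t\ge0$.

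We now prove by induction that $\|\oW_t\|_F\le2d\log d$. This is true at $t=0$. Suppose it holds for all $t\le t'$. In the next two steps we restrict to these times, at which $\nu_t\le\log d$ and $S_t\lesssim d^2\log d$.

\textbf{The directions orthogonal to $w$.}\quad
By (\ref{eq:lin}) and Proposition~\ref{prop:V}, both $y_L^nf^n$ and $\frac12y_L^nh^n$ equal $\kappa\theta_t^\top q^n+O(\delta)$, where $\delta=d^{-5/3}\log d$. Since $\log\sigma$ is $1$-Lipschitz, Lemma~\ref{lem}(iv) gives
\[
\hE[p_t^nq^n]=\E[\sigma(-\kappa\theta_t^\top q)q]+O(\delta P_t+\epsilon).
\]
Gaussian integration by parts in $\Pi q$ gives $\E[\sigma(-\kappa\theta_t^\top q)\Pi q]=-\frac\kappa d\E[\sigma'(\kappa\theta_t^\top q)]\phi_t$. Substituting into (\ref{eq:grad}),
\begin{equation}\label{eq:phi}
\op_{t+1}=(1-\beta_t-\beta_tH_t)\op_t-\beta_tH_t\tp_t+\gamma_t\Delta_t,\qquad
H_t=\frac{\kappa^2}{\lambda d}\,\E\,\sigma'(\kappa\theta_t^\top q),
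\end{equation}
where $\|\Delta_t\|\lesssim\kappa\delta P_t+\epsilon$. The accumulated error satisfies
\begin{equation}\label{eq:err}
\cD_t[\|\Delta\|]\lesssim\kappa\delta S_t+\epsilon/\lambda\lesssim d^{-1/6}\log^2d .
\end{equation}
We have $0\le H_t\lesssim\sqrt d$ and $\beta_t\lesssim d^{-3}$, so $1-\beta_t-\beta_tH_t\ge0$. Induction in (\ref{eq:phi}) then yields
\[
\|\op_t\|\le\max_{i\le T}\|\tp_i\|+\cD_t[\|\Delta\|]\lesssim1 .
\]

\textbf{The direction $w$.}\quad
It follows that $\theta_t=\mu_tw+O(1)$. So $y_L^nf^n$ and $\frac12y_L^nh^n$ both equal $\nu_ts^n+O(d^{-1/2})$. By (\ref{eq:psi}) and Lemma~\ref{lem}(iv) with $\theta=\sqrt d\,\nu_tw$,
\begin{equation}\label{eq:loss}
K^1(W_t)\lesssim\hE[p_t^ns^n]\asymp\hE[s^n\sigma(-\nu_ts^n)]=\E[s\,\sigma(-\nu_ts)]+O(\sqrt d\,\epsilon)\asymp\psi(\nu_t).
\end{equation}
The last step uses $\psi(\nu_t)\ge\psi(\log d)\gg\sqrt d\,\epsilon$. Put $\nu^\star=\kappa\mu^\star/\sqrt d=\frac12\log d-2\log\log d$. Then (\ref{eq:nu}) becomes
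\[
\nu_{t+1}-\nu_t=\beta_t(A_t-\nu_t),\qquad A_t\asymp e^{\nu^\star-\nu_t}\,\frac{\log^2d}{1+\nu_t}.
\]
Each step changes $\nu_t$ by $O(\beta_t\sqrt d)<1$. Let $M$ be a sufficiently large constant.
\begin{itemize}
\item If $\nu_t\ge\nu^\star+M$, then $A_t\lesssim e^{-M}\log d$, so $A_t<\nu_t$ and $\nu_t$ decreases. Hence $\nu_t\le\nu^\star+M+1$ throughout.
\item If $\nu_t\le\nu^\star-M$, then $A_t\gtrsim e^{\nu^\star-\nu_t}\log d$, so $A_t\ge2\nu_t$ and
\[
e^{\nu_{t+1}-\nu^\star}-e^{\nu_t-\nu^\star}\ge e^{\nu_t-\nu^\star}\beta_tA_t/2\gtrsim\beta_t\log d .
\]
In the first stage $\beta_t\asymp1/t_1$. So $\nu_t$ exceeds $\nu^\star-M$ within $t_0=O(t_1/\log d)$ steps, and afterwards it never falls below $\nu^\star-M-1$.
\end{itemize}

\textbf{Closing the induction.}\quad
The upper bound on $\nu_{t'}$ and (\ref{eq:shape}) give $\|\oW_{t'}\|_F\le\mu^\star+O(d)\le1.2\,d\log d$, with constants independent of $t'$. One step increases the norm by $O(1)$, so the hypothesis holds at $t'+1$. All the estimates therefore hold up to time $T$. For $t\ge t_0$ we have $\nu_t=\nu^\star+O(1)$, that is, $\mu_t=\mu^\star+O(d)$. By (\ref{eq:loss}), $K^1(W_t)\lesssim\psi(\nu^\star)\asymp d^{-1/2}\log d$.
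\end{proof}

\subsection{Proof for the Elementary Stage: Theorems~\ref{thm1} and~\ref{thm2}}\label{app:thm12}
Insert $S_t\lesssim d^2\log d$ into Proposition~\ref{prop:V}. For all $t\le T$, this gives
\[
\|\oV_t\|_F\lesssim rd^2\log d+\sqrt{\log d/d}\lesssim d^{-1/4}\log d.
\]
Since $\ell$ is $1$-Lipschitz, $|K^2(V_t)-\log2|\le\max_n|g^n(V_t)|\lesssim d^{-7/4}$. This proves Theorem~\ref{thm1}. Theorem~\ref{thm2} is contained in Proposition~\ref{prop:W}.\qed

\subsection{Proof for the Specialized Stage: Theorem~\ref{thm3}}\label{app:thm3}
Statement (c.1$'$) was proved in Appendix~\ref{app:thm12}. For (c.2$'$), let $m_0,m_+,m_-$ count the context tokens of a prompt with features $z,z+\zeta,z-\zeta$. Call the prompt \emph{blocked} if its query label is $1$ and $m_0\le2\min\{m_+,m_-\}$. This property does not depend on $V$.

Let prompt $n$ be blocked and let $V$ be any matrix. With $a=z^\top Vz$ and $b=\zeta^\top Vz$, convexity gives
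\[
Lg^n(V)=m_0a_+-m_+(a+b)_+-m_-(a-b)_+\le m_0\Big(a_+-\frac{(a+b)_++(a-b)_+}{2}\Big)\le0 .
\]
So a blocked prompt has loss at least $\log2$ for every $V$.

The vector $(2m_+-m_0,\,2m_--m_0)$ is a sum of $L-1$ independent vectors, equal to $(-1,-1)$, $(2,0)$, $(0,2)$ with probabilities $\frac12,\frac14,\frac14$. These have mean zero, and their coordinates have correlation $\frac13$. By the central limit theorem, the probability that both coordinates of the sum are nonnegative tends to the Gaussian quadrant probability
\[
\frac14+\frac{\arcsin(1/3)}{2\pi}>0.3 .
\]
The query is independent of the context, so for $L\ge L_0$ each prompt is blocked with probability at least $0.15$. By Hoeffding's inequality, at least $N/8$ prompts are blocked, except with probability $e^{-2N(0.025)^2}=e^{-N/800}$.\qed

\subsection{Proof for the Specialized Stage: Theorem~\ref{thm4}}\label{app:thm4}
Statement (d.2) is contained in Proposition~\ref{prop:W}. Set $\mu'=\mu_T-\alpha\mu_{t_1}$, so that $w^\top E'w=0$. Since $A_t\ge0$ in (\ref{eq:nu}), we have $0\le\mu'\le\mu_T\lesssim d\log d$. By (\ref{eq:shape}),
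\begin{equation}\label{eq:E}
\|E'\|_F=\|\op_T-\alpha\op_{t_1}\|+O(d^{-1/6}).
\end{equation}
This already gives $\|E'\|_F\lesssim1$. The rest of the proof determines its exact order.

\textbf{The noise.}\quad
The vectors $\omega_i=-\gamma_i\Pi(\xi_i^W)^\top w$ are independent isotropic Gaussians in $w^\perp$. Put $\rho_i=\E\|\omega_i\|^2=(d-1)\gamma_i^2\tau_\xi^2$. Then
\[
\rho_i\asymp\vartheta^2/t_1\quad(i<t_1),\qquad \sum_{t_1\le i<T}\rho_i\lesssim\eta_2/\eta_1\lesssim d^{-9}.
\]
We claim that w.h.p., for $t\in\{t_1,T\}$ and simultaneously for all $0\le a_0\le\dots\le a_{t-1}\le1$,
\begin{equation}\label{eq:mono}
\Big\|\sum_{i<t}a_i\omega_i\Big\|^2=\sum_{i<t}a_i^2\rho_i+O(d^{-1/3}).
\end{equation}
Let $\Omega_k=\sum_{k\le i<t}\omega_i$. Each $\Omega_k\pm\Omega_{k'}$ is an isotropic Gaussian in $w^\perp$ with mean squared norm $O(1)$. By the chi-square bound, a union bound and polarization, w.h.p.\ every $\langle\Omega_k,\Omega_{k'}\rangle$ is within $O(d^{-1/3})$ of its mean $\sum_{\max(k,k')\le i<t}\rho_i$. Now
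\[
\sum_{i<t}a_i\omega_i=a_0\Omega_0+\sum_{1\le k<t}(a_k-a_{k-1})\Omega_k,
\]
and these coefficients are nonnegative with sum at most $1$. Expanding the square proves (\ref{eq:mono}). Because the bound is uniform, the weights $a_i$ may depend on the noise.

\textbf{The damping.}\quad
For $t\ge t_0$ and $\|q\|\le2$, we have $\kappa\theta_t^\top q=\nu_ts+O(d^{-1/2})$. Since $\Pr(\|q\|>2)\le e^{-cd}$, (\ref{eq:psi}) gives $H_t\asymp\sqrt d\,\psi(\nu^\star)\asymp\log d$. Adding $\tp_{t+1}=(1-\beta_t)\tp_t+\omega_t$ to (\ref{eq:phi}) gives
\[
\phi_{t+1}=(1-\beta_t-\beta_tH_t)\phi_t+\omega_t+\gamma_t\Delta_t .
\]
On each of the intervals $[t_0,t_1)$ and $[t_1,T)$, the $\beta_k$ sum to $\Theta(1)$. So the product of the factors $1-\beta_k-\beta_kH_k$ over either interval is at most $d^{-c}$. Using (\ref{eq:err}) and $\|\phi_0\|\lesssim1$, we obtain for $t\in\{t_1,T\}$
\[
\phi_t=\sum_{i<t}a_i\omega_i+O(d^{-c}),\qquad a_i=\prod_{i<k<t}(1-\beta_k-\beta_kH_k).
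\]
These weights are nondecreasing in $i$. We apply (\ref{eq:mono}) three times.
\begin{itemize}
\item For $t=t_1$, we have $a_i=\exp(-\Theta(\log d)(t_1-1-i)/t_1)$ when $i\ge t_0$, and $a_i\le d^{-c}$ when $i<t_0$. Thus $\sum a_i^2\rho_i\asymp\vartheta^2/\log d$, and $\|\phi_{t_1}\|=\Theta(\vartheta/\sqrt{\log d})+O(d^{-c})$.
\item For $t=T$, we have $a_i\le d^{-c}$ when $i<t_1$. Thus $\|\phi_T\|\lesssim d^{-c}$.
\item The vector $\tp_T-\alpha\tp_{t_1}$ is a sum of the form in (\ref{eq:mono}) whose weights vanish for $i<t_1$. Its norm is therefore $O(d^{-1/6})$.
\end{itemize}
Consequently,
\[
\op_T-\alpha\op_{t_1}=\phi_T-\alpha\phi_{t_1}-(\tp_T-\alpha\tp_{t_1})=-\alpha\phi_{t_1}+O(d^{-c}).
\]
Since $\alpha\asymp1$, (\ref{eq:E}) gives (d.1$'$).\qed

\subsection{Proof for the Spectrum: Corollary~\ref{cor}}
By Lemma~\ref{lem}(ii) and the two propositions, $W_t-\mu_tww^\top$ and $V_t$ have Frobenius norm $O(\sqrt d)$. Since $|\Tr(A)|\le\sqrt d\,\|A\|_F$ for every $A\in\R^{d\times d}$, both have trace $O(d)$. For $t\ge t_0$ we have $\mu_t=\mu^\star+O(d)$ with $\mu^\star\asymp d\log d$, and the corollary follows.\qed

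\begin{thebibliography}{99}
\bibitem{gong} Z.~Gong, S.~Li, Y.~Liu, and J.~Teng, ``Disentangling feature structure: A mathematically provable two-stage training dynamics in transformers,'' arXiv:2502.20681. Statements and numbering refer to the four-author version, in which $\lambda=\Theta(d^{-5/2})$.
\bibitem{zhang} R.~Zhang, S.~Frei, and P.~L. Bartlett, ``Trained transformers learn linear models in-context,'' \emph{J. Mach. Learn. Res.}, vol.~25, 2024.
\bibitem{huang} Y.~Huang, Y.~Cheng, and Y.~Liang, ``In-context convergence of transformers,'' in \emph{Proc. ICML}, 2024.
\bibitem{shen} W.~Shen, R.~Zhou, J.~Yang, and C.~Shen, ``On the training convergence of transformers for in-context classification of Gaussian mixtures,'' arXiv:2410.11778.
\bibitem{boursier} E.~Boursier and C.~Boyer, ``Softmax as linear attention in the large-prompt regime: A measure-based perspective,'' arXiv:2512.11784.
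\bibitem{li} Y.~Li, C.~Wei, and T.~Ma, ``Towards explaining the regularization effect of initial large learning rate in training neural networks,'' in \emph{Proc. NeurIPS}, 2019, arXiv:1907.04595.
\bibitem{lyu} K.~Lyu, Z.~Li, R.~Wang, and S.~Arora, ``Gradient descent on two-layer nets: Margin maximization and simplicity bias,'' in \emph{Proc. NeurIPS}, 2021, arXiv:2110.13905.
\bibitem{soudry} D.~Soudry, E.~Hoffer, M.~S. Nacson, S.~Gunasekar, and N.~Srebro, ``The implicit bias of gradient descent on separable data,'' \emph{J. Mach. Learn. Res.}, vol.~19, 2018.
\bibitem{tachet} R.~Tachet, M.~Pezeshki, S.~Shabanian, A.~Courville, and Y.~Bengio, ``On the learning dynamics of deep neural networks,'' arXiv:1809.06848.
\bibitem{pezeshki} M.~Pezeshki, S.-O. Kaba, Y.~Bengio, A.~Courville, D.~Precup, and G.~Lajoie, ``Gradient starvation: A learning proclivity in neural networks,'' in \emph{Proc. NeurIPS}, 2021, arXiv:2011.09468.
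\bibitem{laurent} B.~Laurent and P.~Massart, ``Adaptive estimation of a quadratic functional by model selection,'' \emph{Ann. Statist.}, vol.~28, no.~5, pp.~1302--1338, 2000.
\bibitem{dgl} L.~Devroye, L.~Gy\"orfi, and G.~Lugosi, \emph{A Probabilistic Theory of Pattern Recognition}. Springer, 1996.
\end{thebibliography}

\end{document}
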